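# Subquadratic Neural Complexity for Representing Piecewise Linear Functions in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of rectified linear units (ReLUs) compute precisely the continuous piecewise linear (CPWL) functions. For a function whose domain is divided into $q$ convex pieces, the best dimension-independent bound on the number of hidden neurons has been $O(q^2)$. We prove that $O(q^{9/5}\log^{2/5}q)$ hidden neurons suffice for an exact representation in every dimension. The pieces need not meet face to face, adjacent pieces may carry the same affine function, and all coefficients may be arbitrary real numbers. When the input dimension $n$ is at most $q^{1/5}$, we obtain the bound $O(n^4q\log^2q)$. We also show that a polynomial saving over the quadratic bound is possible at any polynomial depth.

## 1 Introduction

Every ReLU network computes a CPWL function, and every CPWL function is computed by some ReLU network (Arora et al., 2018). The depth required is now understood: two hidden layers always suffice (Brunck et al., 2026; Zimmermann, 2026). Much less is known about the number of neurons.

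The first size bounds, due to He et al. (2020) and Hertrich et al. (2021), were exponential in the number of pieces or in the dimension. Chen et al. (2022) gave the bound $O(q^2)$, which does not involve the dimension. Later work obtained smaller networks in the plane and for special subdivisions, but to our knowledge no subquadratic bound has been available uniformly in the dimension.

There is a natural obstacle. A subdivision into $q$ convex pieces can have $\Omega(q^2)$ walls, and a direct construction spends a neuron on each. An adaptive algorithm would inspect only a few walls, but a ReLU network is continuous and cannot branch. We show how to obtain part of the benefit of adaptivity while remaining exact on all of $\mathbb R^n$.

### 1.1 Key results and contributions

**A subquadratic bound.** Any CPWL function with $q$ pieces is represented by a ReLU network with $O(q^{9/5}\log^{2/5}q)$ hidden neurons. The implied constant is absolute.

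**A trade-off with depth.** For each fixed $0<\beta<1/5$, there is a representation with $O(q^{2-\beta})$ hidden neurons and $O(q^{3\beta}\log^2q)$ layers.

**Polynomial dependence on the dimension.** For $n\le q^{1/5}$, the number of hidden neurons is $O(n^4q\log^2q)$. No condition number or bit length enters this bound.

**A dimension reduction.** At a cost of $O(q^2/r+rq\log^5q)$ neurons, any CPWL function can be recovered from one that has fewer than $r$ variables and no more pieces.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\sigma(u)=\max(0,u)$. Logarithms are binary, and $q\ge2$.

**Definition 1.** A function $p\colon\mathbb R^n\to\mathbb R$ is *CPWL with $q$ pieces* if $\mathbb R^n$ is the union of at most $q$ closed convex sets $X_i$, with pairwise disjoint interiors, on each of which $p$ is affine.

We discard pieces with empty interior, since the others still cover $\mathbb R^n$. The distinct affine functions on the remaining pieces are the *linear components* $f_1,\dots,f_k$, where $k\le q$. We write $p=f_{c(i)}$ on $X_i$.

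**Definition 2.** An *$l$-layer ReLU network* is a composition of $l$ affine maps, with $\sigma$ applied coordinatewise between consecutive maps. Its number of *hidden neurons* $h$ is the sum of the $l-1$ intermediate dimensions.

This is the model of Chen et al. (2022). It has no skip connections, so carrying a number through a layer costs two neurons, via $u=\sigma(u)-\sigma(-u)$. All our counts include this cost.

Constants hidden in $O(\cdot)$ are absolute. Constants denoted by $C,K,\gamma,\varepsilon,\eta,\rho$ are positive and may depend on $p$. They affect the weights but never the number of neurons. We use three standard facts.

- A continuous function on a convex set that agrees at each point with one of finitely many affine functions is Lipschitz.
- Any $N$ numbers can be sorted by $O(\log^2N)$ fixed rounds of disjoint compare-exchange operations (Batcher, 1968).
- For a feasible finite system of affine inequalities, the distance from any point to the solution set is at most $C$ times the largest violation at that point (Hoffman, 1952).

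## 3 Upper bounds on neural complexity

### 3.1 Upper bounds in prior work

Theorem 1 of Chen et al. (2022) is the closest earlier result. It gives $h=O(q^2)$ and $l=O(\log q)$. Their refinement $h=O(kq)$ is still quadratic when $k$ is proportional to $q$ (see also Section 4.1).

Zanotti (2025a) proved that $O(q)$ neurons suffice for $n=2$, even for nonconvex pieces. The bounds in terms of $k$ that follow from Koutschan et al. (2023) and Zanotti (2025b) have exponents that grow with $n$. Brandenburg et al. (2025) gave trade-offs between depth and size for convex functions and for functions on a regular polyhedral complex.

### 3.2 Improved upper bounds

**Theorem 1.** *Every CPWL function $p\colon\mathbb R^n\to\mathbb R$ with $q$ pieces is computed exactly by a ReLU network with*
$$h=O\big(q^{9/5}\log^{2/5}q\big)\qquad\text{and}\qquad l=O\big(q^{3/5}\log q\big).$$

The proof is in Appendix B.4. The width is at most $h$, so it is also subquadratic. Theorem 1 is one point on the following trade-off.

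**Theorem 2.** *Let $r$ be an integer with $1\le r\le q^{1/5}+1$. Every CPWL function with $q$ pieces, in any dimension, is computed exactly by a ReLU network with*
$$h=O\big(q^2/r+r^4q\log^2q+rq\log^5q\big)\qquad\text{and}\qquad l=O\big(r^3\log^2q+\log^3q\big).$$

The proof is in Appendix B.3. In particular, any fixed power of $\log q$ can be saved at polylogarithmic depth. The middle term comes from the next theorem, which is proved in Appendix B.2.

**Theorem 3.** *If $1\le n\le q^{1/5}$, then every CPWL function $p\colon\mathbb R^n\to\mathbb R$ with $q$ pieces is computed exactly by a ReLU network with $h=O(n^4q\log^2q)$ and $l=O(n^3\log^2q)$.*

### 3.3 Limitations

We do not know whether the exponent $9/5$ is optimal. The function $\max(x_1,\dots,x_q)$ is invariant under no nonzero translation, so it needs $q$ neurons in the first hidden layer (cf. Safran et al., 2024). The optimal exponent therefore lies in $[1,9/5]$.

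We count the regions of a subdivision, which is the usual meaning of pieces. The definition of Chen et al. (2022) does not forbid overlaps between pieces with the same component, and an overlapping cover can have fewer members than any subdivision. Our theorems do not apply to that smaller count.

Our networks are deeper than theirs and may have very large weights. We do not claim a polynomial time algorithm for finding them.

## 4 Pairwise comparisons of pieces can be avoided

### 4.1 The quadratic cost of pairwise representations

Chen et al. (2022) start from the formula $p=\max_i\min\{f_m: f_m\ge p\text{ on }X_i\}$, citing Tarela and Martínez (1999). In this form it can fail for convex pieces. Take $p=\min(0,\max(x_1,x_2))$ and a subdivision in which $\{x_1+x_2\ge0\}$ is a piece. Only the zero component dominates $p$ there, so the right side is nonnegative everywhere, whereas $p(-1,-1)=-1$. We therefore use neither this formula nor the bound $O(kq)$ derived from it.

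The quadratic bound itself is unaffected. Let $H_{ij}$ be the separating functions of Lemma 2 in Appendix A. Hoffman's bound gives
$$p=\max_i\Big(f_{c(i)}-K\sum_{j\ne i}\sigma(-H_{ij})\Big)$$
for large $K$. This uses one neuron per pair of pieces. We instead search for $p(x)$ among the values $f_m(x)$.

**Definition 3.** A function $G(x,t)$ is a *comparison* for $p$ if it has the same sign as $p(x)-t$, including zero, and $|G(x,t)|\ge\gamma|p(x)-t|$ for some constant $\gamma>0$.

**Lemma 1.** *Let $y(x)$ be a list of $O(q)$ numbers that includes $f_1(x),\dots,f_k(x)$. Suppose that a network with $h$ neurons and $l$ layers computes a comparison for $p$ from $(y(x),t)$. Then $p(x)$ can be computed from $y(x)$ with $O((h+ql)\log q+q\log^2q)$ neurons and $O(l\log q+\log^2q)$ layers.*

### 4.2 Proof sketch for high dimensions

Call the $\min(r,k)$ components with the most pieces *heavy*, and the others *light*. A light component has at most $q/r$ pieces. After subtracting an affine function, we may assume that one heavy component is zero.

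Let $W$ be the subspace orthogonal to all heavy gradients, so that $\dim W^\perp\le r-1$. Choose $g\in W$ such that $\alpha_m=\nabla f_m\cdot g$ vanishes only when $\nabla f_m\perp W$. Call $f_m$ *sloped* if $\alpha_m\ne0$, and apply the same terms to its pieces. Every sloped component is light. Put
$$p_\infty(x)=\lim_{\tau\to\infty}p(x+\tau g).$$

This limit is infinite or is a CPWL function of fewer than $r$ variables. Along the ray $x+\tau g$, the function $p$ changes only inside sloped pieces. We can therefore compare $p(x)$ with $t$ by finding which of two levels near $t$ the ray meets first, and by consulting $p_\infty$ if it meets neither.

Walls between different components can all be tested together by sorting. Only walls between pieces of the same light component need individual neurons, and there are at most $q^2/r$ of them.

### 4.3 Proof sketch for low dimensions

In low dimension we locate a point by a tournament among the pieces, looking up separating hyperplanes as needed. The difficulty is that a ReLU network can switch a signal only with a control of comparable or larger magnitude. Near a wall, the controls are arbitrarily small. We therefore replace the input, one scale at a time, by representatives from a finite set.

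Let $d=n+2$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Let $\mathcal F$ consist of the $d$ coordinate forms and the $k$ linear forms defined by $a_m(x,t,1)=f_m(x)-t$.

Extend $\psi(x,t,1)=p(x)-t$ by positive homogeneity to the vectors with positive last coordinate. This function is Lipschitz, so it extends continuously to the closed half-space. At every point it agrees with some $a_m$.

**Algorithm 1** (comparison with a shift $\theta\in\mathbb R^d$). Start with $\xi^0=(x,t,1)$, $J=\emptyset$ and $T=\mathcal F$. For $s=1,\dots,d$, put $\xi=\xi^{s-1}$ and $\Delta=\|\xi\|_1$. Stop if $\Delta=0$. Otherwise run the following *stage*.

1. Let $z=\xi+\Delta\theta$, and reset its coordinates in $J$ to zero. Choose $j$ maximizing $|z_j|$. Set $A=I$.
2. For each $m\in[d]\setminus(J\cup\{j\})$ in increasing order:
   - put $u=A^{-1}e_m$;
   - among the $a\in T$ with $a(u)\ne0$, choose one minimizing $|a(z)/a(u)|$;
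   - replace $z$ by $z-\frac{a(z)}{a(u)}u$, and replace row $m$ of $A$ by $a$.
3. Put
$$v^s=\operatorname{sgn}(z_j)\det(A)^2A^{-1}e_j,\qquad \xi^s=\det(A)^2\big(\xi-\xi_jA^{-1}e_j\big).$$
Add $j$ to $J$, and remove from $T$ every $a$ with $a(v^s)\ne0$.
4. Output $\Delta\operatorname{sgn}\psi(w^s)$, where $w^s=\sum_{b\le s}\eta^bv^b$.

The result $G_\theta(x,t)$ is the sum of the outputs.

Only finitely many vectors $v^b$ can occur, since the rows of $A$ lie in $\mathcal F$. We fix $\eta$ so small that, for all $a\in\mathcal F$ and all possible sequences, $a(w^s)$ has the sign of the first nonzero number among $a(v^1),\dots,a(v^s)$.

A network can simulate this algorithm whenever no test is close to a tie at the current scale $\Delta$. We use $2d+1$ shifts, a majority of which avoid near ties at any given input, and take the median.

Several ingredients are classical:

- Step 2 is the usual walk to a sign-conforming elementary vector (Rockafellar, 1969).
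- Table lookup at square-root cost follows the synthesis of threshold circuits (Lupanov, 1973). Daubechies et al. (2022) obtain a related saving for ReLU networks.
- Divisions are removed with truncated power series, following Strassen (1973) and Berkowitz (1984).
- Lu et al. (2021) use medians of shifted copies in approximation theory.
- The use of a few generic parameters for all inputs comes from algebraic complexity (Heintz and Schnorr, 1980; Koiran, 1999).
- The exponential weights in Lemma 3 adapt the standard threshold encoding of a decision list.

## 5 Broader impact

This work is theoretical. It shows that an exact ReLU representation does not need a neuron for every wall of the subdivision. It does not suggest that training finds such representations.

## Appendix A. Lemmas

Lemmas 2–9 are proved in Appendices B.5–B.12. Lemmas 4 and 5 use the notation of Section 4.2, and Lemmas 6 and 8 use that of Section 4.3.

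**Lemma 2.** *There are nonconstant affine functions $H_{ij}=-H_{ji}$ such that $X_i=\bigcap_{j\ne i}\{H_{ij}\ge0\}$. Moreover, there are disjoint sets $\mathcal A_i,\mathcal B_i\subseteq[k]\setminus\{c(i)\}$ such that $X_i$ is the solution set of*
$$f_m\ge f_{c(i)}\ \ (m\in \mathcal A_i),\qquad f_m\le f_{c(i)}\ \ (m\in \mathcal B_i),\qquad H_{ij}\ge0\ \ (j\ne i,\ c(j)=c(i)).\tag{1}$$

We call the inequalities of the third kind *flat*.

**Lemma 3.** *For $N\ge2$, $M\ge1$ and $\varepsilon>0$, there are a constant $C$ and a network with $O(N\log^4N)$ neurons and $O(\log^2N)$ layers that maps $\tau_1,\dots,\tau_N\in\mathbb R$ and $\delta\ge0$ to $\omega_1,\dots,\omega_N\in[\delta,C\delta]$ such that*
$$\tau_i\le\tau_j\ \Rightarrow\ \omega_i\ge\omega_j,\qquad\quad\tau_i\le\tau_j-\varepsilon\delta\ \Rightarrow\ \omega_i\ge M\omega_j.$$

**Lemma 4.** *Either $p_\infty\equiv+\infty$, or $p_\infty\equiv-\infty$, or $p_\infty=\tilde p\circ\pi$, where $\pi$ is affine and $\tilde p$ is a CPWL function of at most $r-1$ variables with $q$ pieces.*

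**Lemma 5.** *There is a list of $O(q)$ numbers, including all $f_m(x)$, that can be computed from $x$ with $O(q^2/r+q\log q)$ neurons and $O(\log q)$ layers and has the following property. From this list, $t$, and $p_\infty(x)$ if it is finite, a comparison for $p$ can be computed with $O(rq\log^4q)$ neurons and $O(\log^2q)$ layers.*

**Lemma 6.** *For all sufficiently small $\theta$, Algorithm 1 is well defined and $G_\theta$ is a comparison for $p$, with a constant $\gamma$ independent of $\theta$.*

**Definition 4.** A *gated program* is a layered circuit in which every gate outputs either $U$ or $U\cdot\mathbb I[V>0]$. The *payload* $U$ and the *control* $V$ are linear combinations of the values in the previous layer. One input is a number $\Delta>0$, and bits are stored as $0$ or $\Delta$.

Absolute values, sign tests, binary Boolean operations, and the choice between two numbers according to a bit each take $O(1)$ gates. A gated program cannot multiply or divide two of its values.

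**Lemma 7.** *Let $\zeta\in\mathbb R^D$ be available to a gated program.*

*(a) Given a binary index into a fixed table of $N$ linear forms, the indexed form can be evaluated at $\zeta$ with $O(\sqrt{ND})$ gates in $O(1)$ layers, apart from carrying $\zeta$.*

*(b) Consider a knockout tournament among $N$ players, each with $O(1)$ input bits. Suppose that each match is decided by $O(1)$ gates from the two players' bits and the values at $\zeta$ of $O(1)$ linear forms determined by the pair. Then the winner's index can be computed in $O(\log N)$ layers of width $O(N\sqrt D+D)$.*

**Lemma 8.** *Let $n\le q^{1/5}$. Each stage of Algorithm 1 is computed by a gated program, independent of $\theta$, with $O(qd^2\log q)$ gates and $O(d^2+d\log q)$ layers. Its inputs are $\xi$, $z^0=\xi+\Delta\theta$, $\Delta$, and $O(q)$ bits. It returns $\xi^s$, the output of the stage, and the bits for the next stage. No control depends on the input wires carrying $\xi$.*

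**Lemma 9.** *Let $\mathcal L$ be a finite set of nonzero linear forms on $\mathbb R^{d+1}$, and let $\mathcal Q$ be a finite set of $d\times d$ matrices. There are arbitrarily small $\theta_1,\dots,\theta_{2d+1}\in\mathbb R^d$ and a constant $\rho>0$ such that, for every $\xi\in\mathbb R^d$, at least $d+1$ indices $i$ satisfy*
$$\Big|\ell\Big(\frac{Q\xi}{\|Q\xi\|_1}+\theta_i,\ 1\Big)\Big|\ge\rho\quad\text{for all }\ell\in\mathcal L\text{ and all }Q\in\mathcal Q\text{ with }Q\xi\ne0.\tag{2}$$

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Rescale $G$ so that $\gamma=1$. Sort the values $f_m(x)$, repeating some of them so that the length is one less than a power of two.

Suppose that a sorted list $z_1\le\dots\le z_{2m-1}$, with $m\ge2$, contains $p(x)$. Put $t=z_m$ and $G=G(x,t)$, and define
$$z'_j=t+\min\big(z_{m+j}-t,\sigma(G)\big)-\min\big(t-z_j,\sigma(-G)\big),\qquad j\in[m-1].$$

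- If $p(x)>t$, then $z'_j=\min(z_{m+j},t+G)$ and $t+G\ge p(x)$.
- If $p(x)<t$, then $z'_j=\max(z_j,t+G)$ and $t+G\le p(x)$.
- If $p(x)=t$, then every $z'_j$ equals $t$.

In each case the new list is sorted and contains $p(x)$. After $O(\log q)$ rounds, only $p(x)$ remains. Adding the cost of carrying $O(q)$ numbers through every layer gives the stated bounds. ∎

### B.2 Proof of Theorem 3

Consider the programs of Lemma 8. If we fix the input bits and the on/off state of every gate, each control becomes a linear form in $(z^0,\Delta)$. Let $\mathcal L$ be the finite set of nonzero forms obtained in this way.

Every vector $\xi^s$ equals $Q\xi^0$ for some $Q$ in a finite set $\mathcal Q$. Neither $\mathcal L$ nor $\mathcal Q$ depends on $\theta$. Choose shifts by Lemma 9, small enough for Lemma 6. Call a shift *good* at $(x,t)$ if it satisfies (2) for $\xi=\xi^0$.

For a good shift, every control in a stage is zero or has absolute value at least $\rho\Delta$. Every payload is one of finitely many linear forms in $(\xi,z^0,\Delta)$, so it is at most $C\Delta$ in absolute value. Replace each gate $U\cdot\mathbb I[V>0]$ by
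$$\sigma\big(U+K\sigma(V)\big)-\sigma\big(U-K\sigma(V)\big)-K\sigma(V),\qquad K\ge C/\rho.$$
This expression is $0$ if $V\le0$, and it is $U$ if $|U|\le KV$. By induction over the layers, the stage is simulated exactly.

Between stages, compute $\Delta'=\|\xi^s\|_1$ and replace each stored bit $b$ by $\min(\Delta',Kb)$. For large $K$ we have $\Delta'\le K\Delta$, so this transfers the bits to the new scale. If $\Delta'=0$, all later stages have zero inputs and outputs, which agrees with stopping.

Run the $2d+1$ copies in parallel and take the median of their results. At least $d+1$ copies are good, so the median lies between two values of the form $G_{\theta_i}(x,t)$. By Lemma 6, the median is a comparison for $p$.

This network has $O(qd^4\log q)$ neurons and $O(d^3+d^2\log q)$ layers. Apply Lemma 1 with $y(x)=(x,f_1(x),\dots,f_k(x))$. ∎

### B.3 Proof of Theorem 2

First compute the list of Lemma 5 and, if $p_\infty$ is finite, the vector $\pi(x)$ of Lemma 4.

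If $p_\infty$ is finite and nonconstant, compute it by Theorem 3, which applies because $r-1\le q^{1/5}$. This takes $O(r^3\log^2q)$ layers and $O(r^4q\log^2q)$ neurons, including those that carry the list.

Finally, append $p_\infty(x)$ to the list if it is finite, and apply Lemma 1 to the comparison of Lemma 5. This takes $O(rq\log^5q)$ neurons and $O(\log^3q)$ layers. Adding back the affine function subtracted in Section 4.2 costs two neurons per layer. ∎

### B.4 Proof of Theorem 1

Take $r=\lceil(q/\log^2q)^{1/5}\rceil$ in Theorem 2. ∎

### B.5 Proof of Lemma 2

The pieces have disjoint nonempty interiors. Hence for each pair there is a nonconstant affine $H_{ij}=-H_{ji}$ that is nonnegative on $X_i$ and nonpositive on $X_j$.

The polyhedron $\bigcap_{j\ne i}\{H_{ij}\ge0\}$ contains $X_i$, and its interior meets no other piece. Its interior therefore lies in the closed set $X_i$, so the polyhedron equals $X_i$.

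Each facet of $X_i$ is covered by the other pieces, so some $X_j$ meets it in a set of dimension $n-1$. Both $H_{ij}$ and $f_{c(j)}-f_{c(i)}$ vanish on that set. If $c(j)=c(i)$, use $H_{ij}$ to describe the facet. Otherwise use the nonzero affine function $f_{c(j)}-f_{c(i)}$, with the appropriate sign. ∎

### B.6 Proof of Lemma 3

Sort the inputs into $s_1\le\dots\le s_N$, and put
$$\Omega(s_j)=\delta+\sum_{i=j}^{N-1}(2M)^{N-i}\min\big(\delta,\ N(s_{i+1}-s_i)/\varepsilon\big).$$
This is a well-defined nonincreasing function on the set of inputs. Its Lipschitz constant is at most $K=N(2M)^N/\varepsilon$, and $\delta\le\Omega(s_j)\le2(2M)^{N-j}\delta$.

Suppose that $\delta>0$ and $s_j\le s_{j'}-\varepsilon\delta$. Some gap $s_{i+1}-s_i$ with $j\le i<j'$ is at least $\varepsilon\delta/N$. Therefore
$$\Omega(s_j)\ge(2M)^{N-i}\delta\ge M\,\Omega(s_{j'}).$$
If $\delta=0$, then $\Omega=0$. Thus $\omega_i=\Omega(\tau_i)$ has the required properties.

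To obtain these numbers in the original order, traverse the sorting network backwards. At a comparator with inputs $a,b$, we already know $\Omega_+=\Omega(\min(a,b))$ and $\Omega_-=\Omega(\max(a,b))$. Then
$$\Omega(a)=\Omega_-+\min\big(\Omega_+-\Omega_-,\ K\sigma(b-a)\big),\qquad\Omega(b)=\Omega_++\Omega_--\Omega(a).$$
We carry all $O(N\log^2N)$ comparator inputs through $O(\log^2N)$ layers. ∎

### B.7 Proof of Lemma 4

Each ray $x+\tau g$ eventually stays in one piece, so $p$ is eventually affine along it. Since $p$ is Lipschitz, the eventual slope does not depend on $x$. If this slope is nonzero, we are in one of the first two cases.

Suppose that it is zero. Then $p_\infty$ is finite and Lipschitz. Let $Y_i$ be the closure of the convex set of points whose rays eventually stay in $X_i$. These sets cover $\mathbb R^n$. If $Y_i\ne\emptyset$, then $\alpha_{c(i)}=0$ and $p_\infty=f_{c(i)}$ on $Y_i$.

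By the choice of $g$, components with $\alpha_m=0$ are constant on each coset of $W$. On such a coset, $p_\infty$ is continuous and takes finitely many values, so it is constant.

If $Y_i$ and $Y_j$ are both nonempty, the slope of $H_{ij}$ along $g$ is both nonnegative and nonpositive. It is therefore zero, and $H_{ij}$ separates $Y_i$ from $Y_j$.

Choose a point $x^*$ at which no $H_{ij}$ vanishes. The sections of the $Y_i$ by $x^*+W^\perp$ then have pairwise disjoint interiors in that affine space. Let $\tilde p$ be the restriction of $p_\infty$ to this space, and let $\pi$ be the projection onto it along $W$. ∎

### B.8 Proof of Lemma 5

**The list.** Include all $f_m(x)$. For each light piece, include the sum $E_i$ of the violations $\sigma(-H_{ij}(x))$ of its flat inequalities.

For a sloped piece, consider the flat inequalities at $x+\tau g$, together with $\tau\ge0$. Each is a lower bound on $\tau$, an upper bound on $\tau$, or independent of $\tau$. Include the largest lower bound $\mathrm{lo}_i$, the smallest upper bound $\mathrm{hi}_i$, and the total violation $E_i^0$ of those independent of $\tau$. If there is no upper bound, omit $\mathrm{hi}_i$ here and below.

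Light pieces have at most $q^2/r$ flat inequalities in total. Balanced trees of maxima and minima therefore compute the list within the stated cost.

**A test at a given scale.** For $\delta\ge0$ we construct a number $S(t,\delta)$ such that $S(t,0)=0$ and
$$p(x)\ge t+3\delta\ \Rightarrow\ S\ge\delta,\qquad\quad p(x)\le t-3\delta\ \Rightarrow\ S\le-\delta.\tag{3}$$

Write $\varphi(\tau)=p(x+\tau g)$ and $t^\pm=t\pm2\delta$. For sloped $m$, put $\tau_m^\pm=(t^\pm-f_m(x))/\alpha_m$. Apply Lemma 3 to all these numbers together, with $M=2q$ and a small $\varepsilon$ chosen below. This gives weights $\omega^\pm_m\in[\delta,C\delta]$. Apply it also to their negatives, obtaining weights $\bar\omega_m^\pm$. If nothing is sloped, the sum over pieces in $S$ below is empty.

Fix a sloped piece $X_i$ and one of the two signs, and write $c=c(i)$. At the point $x'=x+\tau_c^\pm g$ we have $f_c(x')=t^\pm$, and
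$$f_m(x')-f_c(x')=\begin{cases}\alpha_m(\tau_c^\pm-\tau_m^\pm),&\alpha_m\ne0,\\ f_m(x)-t^\pm,&\alpha_m=0.\end{cases}$$
The inequalities of (1) with sloped $m$ thus say that $\tau_m^\pm\ge\tau_c^\pm$ for $m$ in a fixed set $L_i$, and that $\tau_m^\pm\le\tau_c^\pm$ for $m$ in a fixed set $L_i'$. Define
$$\begin{aligned}\nu_i^\pm={}&\frac1\varepsilon\Big[\sigma(\mathrm{lo}_i-\tau_c^\pm)+\sigma(\tau_c^\pm-\mathrm{hi}_i)+E_i^0+\sum_{\substack{m\in \mathcal A_i\\ \alpha_m=0}}\sigma(t^\pm-f_m(x))+\sum_{\substack{m\in \mathcal B_i\\ \alpha_m=0}}\sigma(f_m(x)-t^\pm)\Big]\\&+\sigma\Big(\sum_{m\in L_i}\omega_m^\pm-k\omega_c^\pm\Big)+\sigma\Big(\sum_{m\in L'_i}\bar\omega_m^\pm-k\bar\omega_c^\pm\Big).\end{aligned}$$
The neurons $\sigma(t^\pm-f_m(x))$ and $\sigma(f_m(x)-t^\pm)$ are shared among the pieces. Hence all the $\nu_i^\pm$ together take $O(q)$ further neurons. They have two properties.

**(a)** If $\tau_c^\pm\ge0$ and $x'\in X_i$, then $\nu_i^\pm=0$. This follows from (1) and the monotonicity of the weights.

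**(b)** If $\nu_i^\pm<\delta$, then $|\varphi(\max(\tau_c^\pm,0))-t^\pm|\le\delta/2$.

To prove (b), suppose that some $m\in L_i$ had $\tau_m^\pm\le\tau_c^\pm-\varepsilon\delta$. Since $M\ge k+1$, this would give $\nu_i^\pm\ge\omega_c^\pm\ge\delta$. The same argument applies to $L'_i$.

Thus $\tau_c^\pm\ge-\varepsilon\delta$, and every inequality of (1) is violated at $x'$ by at most $C_1\varepsilon\delta$. By Hoffman's bound and the Lipschitz property, the difference in (b) is at most $C_2\varepsilon\delta$. The constants $C_1,C_2$ do not depend on $\varepsilon$. We choose $\varepsilon$ so that $C_2\varepsilon\le1/2$ and $\varepsilon\max_m|\alpha_m|\le3$.

Let $S_\infty$ be $p_\infty(x)-t$ clipped to $[-\delta,\delta]$. In the infinite cases it is simply $\pm\delta$. Put
$$S=S_\infty+4\sum_{i\text{ sloped}}\Big[\sigma\big(\omega^+_{c(i)}-C\nu_i^+\big)-\sigma\big(\omega^-_{c(i)}-C\nu_i^-\big)\Big].$$
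Then $S(t,0)=0$. Suppose that $\delta>0$ and $\varphi(0)\ge t+3\delta$. A subtracted term can be nonzero only if $\nu_i^-<\delta$, and then (b) gives
$$\varphi\big(\max(\tau^-_{c(i)},0)\big)\le t-3\delta/2.\tag{4}$$
If $\varphi\ge t^+$ on $[0,\infty)$, then (4) never holds and $S_\infty=\delta$. Hence $S\ge\delta$.

Otherwise let $\tau^*=\inf\{\tau\ge0:\varphi(\tau)<t^+\}$. On a short interval starting at $\tau^*$, the ray lies in one piece and $\varphi$ strictly decreases. This piece is sloped, and its component $c$ has $\tau_c^+=\tau^*$. By (a), it contributes its full weight $\omega^*=\omega_c^+\ge\delta$ to the sum.

Any piece satisfying (4) has $\tau^-_{c(i)}\ge\tau^*+\varepsilon\delta$, because $\varphi\ge t^+$ on $[0,\tau^*]$ and must then fall by more than $3\delta$. Its subtracted term is therefore at most $\omega^*/(2q)$. Consequently $S\ge-\delta+4(\omega^*-\omega^*/2)\ge\delta$. The other implication in (3) is symmetric.

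**Choosing the scale.** For each light piece put
$$D_i=|f_{c(i)}(x)-t|+\sum_{m\in \mathcal A_i}\sigma(t-f_m(x))+\sum_{m\in \mathcal B_i}\sigma(f_m(x)-t)+E_i.$$
Every violation of (1) at $x$ is at most $D_i$. Hoffman's bound and the Lipschitz property give $|p(x)-t|\le C_3D_i$. If $x\in X_i$, then also $D_i\le k|p(x)-t|$.

Take as candidate scales the numbers $|f_m(x)-t|/6$ for heavy $m$, together with $\min_iD_i/(6k)$ if light pieces exist. Whether $x$ lies in a heavy or a light piece, some candidate $\delta$ satisfies
$$\gamma|p(x)-t|\le\delta\le|p(x)-t|/6\tag{5}$$
for a constant $\gamma>0$. Sum over the candidates:
$$G=\sum_\delta\Big[\sigma\big(S(t+3\delta,\delta)\big)-\sigma\big(-S(t-3\delta,\delta)\big)\Big].$$
By (3), the added terms vanish when $p(x)\le t$, and the subtracted terms vanish when $p(x)\ge t$. The candidate in (5) contributes at least $\delta$ in absolute value. Hence $G$ is a comparison.

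There are at most $2(r+1)$ parallel tests, each with $O(q\log^4q)$ neurons and $O(\log^2q)$ layers. Computing the candidates takes $O(\log q)$ layers of width $O(q)$. ∎

### B.9 Proof of Lemma 6

Put $w^0=0$. We show by induction that the following statements hold after stage $s$. They are clear for $s=0$.

**(I1)** We have $|J|=s$, and $\xi^s$ vanishes on $J$. No nonzero vector vanishing on $J$ is annihilated by all of $T$.

**(I2)** For $a\in T$, we have $a(v^b)=0$ for all $b\le s$, and $a(\xi^s)=\kappa\,a(\xi^0)$. Here $\kappa>0$ belongs to a fixed finite set.

**(I3)** For $a\in\mathcal F\setminus T$, the numbers $a(w^s)$ and $a(\xi^0)$ are nonzero and have the same sign.

Assume that they hold before stage $s$, and let $\|\theta\|_\infty\le1/(2d)$. In step 1 we then have $|z_j|\ge\Delta/(2d)$, so $j\notin J$. Denote the vector $z$ at this moment by $\hat z$.

In step 2, the rows of $A$ indexed by $J\cup\{j\}$ remain coordinate forms, so $u$ vanishes on these coordinates. By (I1), some $a\in T$ has $a(u)\ne0$. Inserting such a form as row $m$ keeps $A$ invertible.

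The updated $z$ is annihilated by this row and by all rows inserted earlier, and its coordinates in $J\cup\{j\}$ are unchanged. At the end of step 2 we therefore have $z=z_jA^{-1}e_j$, which is a positive multiple of $v^s$.

Because the chosen ratio is minimal, each update changes $a(z)$ by at most $|a(z)|$, for every $a\in T$. Suppose that $a\in T$ and $a(v^s)\ne0$. Then $a(\hat z)$ has the sign of $a(v^s)$, and
$$|a(\hat z)|\ge2^{-d}\,|z_j|\,|a(A^{-1}e_j)|\ge 2^{-d}\mu\Delta/(2d),$$
where $\mu$ is the least nonzero value of $|a(A^{-1}e_j)|$ over the finitely many choices of $a$, $A$ and $j$.

Also $|a(\hat z)-a(\xi)|\le\|a\|_1\|\theta\|_\infty\Delta$. For all $\theta$ below a fixed bound, $a(\xi)$ thus has the sign of $a(v^s)$. By (I2), so does $a(\xi^0)$. With the choice of $\eta$, this proves (I3).

Statement (I2) follows from step 3. The vector $A^{-1}e_j$ vanishes on the old set $J$ and has $j$-th coordinate $1$, so $\xi^s$ vanishes on the new set $J$. All inserted rows annihilate $v^s$ and so remain in $T$. Since $A$ is invertible, (I1) follows.

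The last coordinate form belongs to $\mathcal F$ and is positive at $\xi^0$. By (I2) and (I3), it is nonnegative at $w^s$. Hence $\psi(w^s)$ is defined.

Now follow the ray $\xi^0+\Lambda w^s$, for $\Lambda\ge0$. Along it, every form in $\mathcal F$ has constant sign and nondecreasing absolute value. The function $\psi$ is continuous and agrees with one of these forms on each of finitely many closed intervals, so it has the same two properties. Moreover, $\psi(\xi^0+\Lambda w^s)/\Lambda\to\psi(w^s)$. This gives two conclusions.

- If $\psi(w^s)\ne0$, it has the sign of $\psi(\xi^0)$.
- If $\psi(w^s)=0$, the form $a$ that agrees with $\psi$ for large $\Lambda$ vanishes at $w^s$, so $a\in T$. By (I2), $|\psi(\xi^0)|\le|a(\xi^0)|\le C\|\xi^s\|_1$.

Every nonzero output therefore has the sign of $\psi(\xi^0)=p(x)-t$.

Suppose that $\psi(\xi^0)\ne0$. By (I1) and the stopping rule, the last executed stage has $\xi^s=0$, and hence $\psi(w^s)\ne0$. Take the first $s$ with $\psi(w^s)\ne0$. The second conclusion, applied to $s-1$, shows that the output of stage $s$ has absolute value $\|\xi^{s-1}\|_1\ge|\psi(\xi^0)|/C$. ∎

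### B.10 Proof of Lemma 7

To test whether stored bits spell a given address, use as control $\Delta$ minus $\Delta$ times the number of mismatched bits. This is linear in the stored values.

(a) If $N\le D$, use one gate for each form and add the results. Otherwise split the index into two parts, with $N_1=\Theta(\sqrt{N/D})$ and $N_2=\Theta(\sqrt{ND})$ possible values. Write the forms as $\ell_{ab}$.

The first layer makes $N_1$ copies $\zeta^a$ of $\zeta$, with copy $a$ switched on only when the first part of the index is $a$. The second layer has one gate for each $b$. It has payload $\sum_a\ell_{ab}(\zeta^a)$ and is switched on only when the second part is $b$. The sum of these gates is the required value. The cost is $O(N_1D+N_2)=O(\sqrt{ND})$.

(b) Pad $N$ to a power of two with players who always lose. Round $i\ge0$ has $N/2^{i+1}$ matches, each between the winners of two fixed blocks of $2^i$ players. A match has $4^i$ possible pairs, so by (a) it costs $O(2^i\sqrt D)$ gates. This includes passing on the winner's index and bits. One shared copy of $\zeta$ is carried throughout. ∎

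### B.11 Proof of Lemma 8

Rows of $A$ are stored as binary indices into $\mathcal F$, which has $O(q)$ members. The input bits record $J$ and $T$ and, for each earlier stage, the final matrix $A$, the index $j$ and the sign of $z_j$. These are $O(q+d^2\log q)=O(q)$ bits. Step 1 takes $O(d^2)$ gates in $O(1)$ layers.

**Solving over truncated series.** Work in the ring $\mathcal R=\mathbb R[\lambda]/(\lambda^{2d+1})$, storing each element as its $2d+1$ coefficients. Put
$$A(\lambda)=I+\lambda(A-I),\qquad\chi=\det A(\lambda).$$
A *solve* maps $Y\in\mathcal R^d$ to $Z=A(\lambda)^{-1}Y$. On coefficient vectors it is the recurrence
$$Z_0=Y_0,\qquad Z_i=Y_i+(I-A)Z_{i-1}.$$
A product with $A$ consists of $d$ lookups from Lemma 7(a). Thus $O(d)$ parallel solves take $O(d)$ layers of width
$$O\big(d^2\sqrt{qd}+d^3\big)=O(q),$$
since $d=O(q^{1/5})$.

**Maintaining the determinant.** For each of the $2d+1$ real inputs $y$, we maintain $\chi^2y\in\mathcal R$. Initially $\chi=1$. By Cramer's rule, replacing row $m$ of $A$ by the row vector $a$ multiplies $\chi$ by
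$$\big(e_m^{\mathsf T}+\lambda(a-e_m^{\mathsf T})\big)A(\lambda)^{-1}e_m.$$
An element of $\mathcal R$ is multiplied by this factor with one solve followed by $O(d)$ successive lookups. Doing this twice for each $y$ updates the stored elements.

**Extracting real quantities.** During step 2, the current vector $z$ equals $A^{-1}Pz^0$, where $P$ zeroes the coordinates in $J$ and those of the replaced rows. We can obtain
$$\det(A)^2y,\qquad\det(A)^2y\,A^{-1}e_m,\qquad\det(A)^2\,z\,(A^{-1}e_m)^{\mathsf T}\tag{6}$$
as follows. For the first, use $\chi^2y$. For the second, solve with $\chi^2ye_m$. For the third, solve with $\chi^2Pz^0$, and then solve with $Z^{(b)}e_m$ for each coordinate $Z^{(b)}$ of the result.

The three results are
$$\chi^2y,\qquad y\chi\operatorname{adj}(A(\lambda))e_m,\qquad\big(\operatorname{adj}(A(\lambda))Pz^0\big)\big(\operatorname{adj}(A(\lambda))e_m\big)^{\mathsf T}.$$
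They are polynomials of degree at most $2d$, so truncation loses nothing. Adding their coefficients evaluates them at $\lambda=1$ and gives (6). The map $P$, and the use of a variable index $j$ in place of $m$, are implemented by gates controlled by bits.

**Step 2.** Taking $y=\Delta$ in (6) gives a positive multiple of $u$. With $O(q)$ gates we mark the forms $a\in T$ with $a(u)\ne0$.

Run a tournament in which marked forms beat unmarked ones. Between marked forms, $a$ beats $a'$ if $|a(z)a'(u)|<|a'(z)a(u)|$, with ties broken by position. Up to a common positive factor, these products are linear forms in the $d^2$ entries of the matrix in (6). By Lemma 7(b), the required minimizer is found in $O(\log q)$ layers of width $O(qd)$.

We run this iteration for every $m\in[d]$. If $m\in J\cup\{j\}$, we replace the winner by the $m$-th coordinate form, which leaves $A$ and $\chi$ unchanged.

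**Step 3.** The vectors $\Delta v^s$ and $\xi^s$ are obtained from (6). Sign tests on $a(\Delta v^s)$ update $T$. The input $\xi$ contributes only to payloads.

**Step 4.** Recompute $\Delta v^b$ for each $b<s$ by replaying its stored row replacements with $y=\Delta$. This adds $O(d)$ parallel solves to each iteration and yields $\Delta w^s$.

Extend each $H_{ij}$ to a linear form by $H_{ij}(x,t,1)=H_{ij}(x)$. Fix a vector $\vartheta$ with positive last coordinate such that, for each of the finitely many possible values $w$ of $w^s$:

- no $H_{ij}$ vanishes at $w+\vartheta$;
- every $a_m$ that agrees with $\psi$ at $w+\vartheta$ also agrees with it at $w$.

By continuity, any sufficiently small generic $\vartheta$ works.

Run a tournament among the pieces in which $i$ beats $j$ if $H_{ij}(\Delta(w^s+\vartheta))>0$. The vector $w^s+\vartheta$ is a positive multiple of some $(x',t',1)$, and the piece $X_i$ containing $x'$ wins all its matches. Then $\psi(w^s)=a_{c(i)}(w^s)$. One lookup and a sign test give the output.

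**Cost.** Each of the $d$ iterations has $O(d)$ layers of width $O(q)$ and $O(\log q)$ layers of width $O(qd)$, including all carried values. The remaining steps cost no more than a constant number of iterations. ∎

### B.12 Proof of Lemma 9

Forms that depend only on the last coordinate satisfy (2) once $\rho$ is small, so we consider only the others. The expression inside the absolute value in (2) is $R(\xi)+\ell(\theta_i,1)$, where
$$R(\xi)=\frac{\ell(Q\xi,0)}{\langle\varsigma,Q\xi\rangle}$$
for some $\varsigma\in\{\pm1\}^d$. Only finitely many rational functions $R$ occur.

Fix $d+1$ indices $i$, and a pair $(\ell_i,R_i)$ for each. Any $d+1$ rational functions of $d$ variables are algebraically dependent. Hence there is a nonzero real polynomial $\Phi$ that vanishes at $(R_i(\xi))_i$ whenever all these values are defined.

The affine map $(\theta_i)_i\mapsto(-\ell_i(\theta_i,1))_i$ is onto $\mathbb R^{d+1}$. Thus $\Phi\big((-\ell_i(\theta_i,1))_i\big)$ is a nonzero polynomial in the shifts.

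There are finitely many choices of indices and pairs. Choose arbitrarily small shifts at which none of the resulting polynomials vanishes. Each point $(-\ell_i(\theta_i,1))_i$ then has positive distance, in the maximum norm, from the zero set of its polynomial $\Phi$. Take $\rho$ smaller than all these distances.

If $d+1$ indices violated (2) at the same $\xi$, one of these points would lie within $\rho$ of $(R_i(\xi))_i$, which is a zero of $\Phi$. This is impossible, so at most $d$ of the $2d+1$ indices violate (2). ∎
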